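\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Reflection Proof of the Median Mechanism's Worst-Case Bound in Wireless Powered Spatial Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile base station that charges $N$ workers can be placed at the coordinate-wise median of their locations. For a path-loss exponent $\alpha\geq2$ and positive transmission rates between $r_{\min}$ and $r_{\max}$, Jiao, Wang, Niyato, Lin and Kim bounded the cost of this placement by $2^{\alpha/2}N^{\alpha/2-1}r_{\max}/r_{\min}$ times the optimum. In this paper, we give a self-contained proof of their bound in three displayed steps. We reflect the median through the competing location and apply the parallelogram law. The proof uses no centroid, no quoted theorem on medians and no matching of workers, and it has no cases for parity or ties. With a separate refinement, the same identity gives the factor $2^{\alpha-1}r_{\max}/r_{\min}$ in the plane for all $\alpha\geq2$, where the constant $2^{\alpha-1}$ is known, and in every dimension for $2\leq\alpha\leq4$.
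\end{abstract}

\section{Introduction}

In wireless powered \emph{spatial crowdsourcing (SC)}, a platform pays for sensed data with energy. It sends out a mobile base station (BS), which receives the workers' data and charges their devices. The power spent on a worker grows as the $\alpha$th power of its distance from the BS, where $\alpha\geq2$ is the path-loss exponent. The platform must therefore choose the location of the BS with care, and it must do so from locations that the workers themselves report.

Jiao \emph{et al.}~\cite{Jiao} formulated this problem and adopted the median (MED) mechanism as their benchmark. Their main performance theorem~\cite[Proposition~2]{Jiao} concerns $N$ workers in the plane whose positive transmission rates range from $r_{\min}$ to $r_{\max}$. It states that the cost of MED exceeds the optimum by a factor of at most
\begin{equation}
2^{\frac{\alpha}{2}}N^{\frac{\alpha}{2}-1}\frac{r_{\max}}{r_{\min}}.\label{eq:ratio}
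\end{equation}
The original proof passes through two centroids and quotes a theorem on least squares facility location. More recent arguments match the workers across opposite quadrants.

In this paper, we show that one auxiliary point can replace both constructions. That point is the mirror image of the median through the competing location. On each axis, at least half of the workers are as far from it as the median is, or farther. This is exactly enough to cancel the extra term in the parallelogram law.

Our contributions are the following.
\begin{itemize}
\item We prove the bound~(\ref{eq:ratio}) for every $N\geq1$, every real $\alpha\geq2$, every BS height and all positive rates. The only property of the median that we use is its definition.
\item As a supplement, we apply the same identity to one worker at a time and replace~(\ref{eq:ratio}) by $2^{\alpha-1}r_{\max}/r_{\min}$. In the plane, this holds for all $\alpha\geq2$ and recovers the constant of~\cite{Chan,Hastings} without a matching. For $2\leq\alpha\leq4$, it holds in every dimension.
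\end{itemize}
The task allocation game and the Bayesian mechanisms of~\cite{Jiao} play no role in this bound, and we do not revisit them.

Section~\ref{sec:related} reviews the earlier proofs, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:med} contains the whole proof of~(\ref{eq:ratio}). Section~\ref{sec:sharp} gives the supplement. Section~\ref{sec:discussion} compares the proofs and discusses tightness, and Section~\ref{sec:conclusion} concludes.

\section{Related Work and Motivations\label{sec:related}}

On a line, the sum of squared distances to a median is at most twice the minimum possible. This fact is equivalent to the inequality of Hotelling and Solomons~\cite{Hotelling}, by which the mean and the median differ by at most one standard deviation. Feldman and Wilf~\cite{Feldman} established it in the setting of facility location. The authors in~\cite{Jiao} quote it from there, compare the centroid and a weighted centroid with the optimum, and pass between the exponents $2$ and $\alpha$ by two standard inequalities for power sums. We keep those two inequalities and replace the rest.

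For general exponents, Feigenbaum, Sethuraman and Ye~\cite{Feigenbaum} obtained the factor $2^{\alpha-1}$ on a line by pairing agents across the median. (We state all factors for sums of $\alpha$th powers.) Treating the axes separately gives $2^{3\alpha/2-2}$ in the plane. This was shown by Xu, Duan and Li~\cite{Xu}, who allow weights at the price of their largest ratio, and by Goel and Hann-Caruthers~\cite{Goel}. It implies~(\ref{eq:ratio}) when $N\geq4$.

The authors in~\cite{Goel} conjectured that $2^{\alpha-1}$ is also the planar factor for $\alpha\geq2$. Chan, Lin and Wang~\cite[Lemma~3]{Chan} and Hastings~\cite[Theorem~2]{Hastings} proved this independently by matching agents in opposite quadrants. They work with equal weights and zero height, but their argument adapts to the present model and yields~(\ref{eq:ratio}) for $N\geq2$. It is the simplest earlier self-contained route that we know. In arbitrary Euclidean dimension, \cite[Theorem~3]{Hastings} states the factor $2^{\alpha-1}$ for $\alpha=2$ and $\alpha=4$, and a larger bound between these values.

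Two further ideas are borrowed. Bounding a sum of squares about a shifted center from below by the terms on one side is the device in the textbook proof of Cantelli's inequality~\cite{Feller}, and our reflection is a geometric form of it. Section~\ref{sec:sharp} bounds each worker's cost up to a correction that depends on its coordinate signs, an approach used in~\cite{Gravin,Hastings,Song}.

\section{System Model: Mobile BS Deployment\label{sec:model}}

\subsection{Crowdsourcing cost}

There are $N\geq1$ employed workers. Worker $i$ has location $L_i=(x_i,y_i)$ and transmission rate $r_i>0$. Our $N$ and $r_i$ are denoted by $\hat N$ and $\tilde r_i$ in~\cite{Jiao}. If the BS is at height $h\geq0$ above the point $Z$, its distance from worker $i$ is
\[
d_i(Z)=\sqrt{\|L_i-Z\|^2+h^2},
\]
where $\|\cdot\|$ is the Euclidean norm. The platform's \emph{crowdsourcing cost} is
\begin{equation}
\hat l_m(Z)=c\sum_{i=1}^{N}r_i\,d_i^{\alpha}(Z).\label{eq:cost}
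\end{equation}
The constant $c>0$ collects the charging power, the transfer efficiency and the total rate, and does not depend on $Z$. We write $r_{\max}$ and $r_{\min}$ for the largest and smallest rates.

\subsection{Deployment mechanisms}

Given $\mathbf L=(L_1,\ldots,L_N)$, the mechanism $\mathsf M_{\mathrm{OPT}}$ minimizes~(\ref{eq:cost}) over the task area. The mechanism $\mathsf M_{\mathrm{MED}}$ takes the middle coordinate on each axis, or the average of the two middle coordinates if $N$ is even. Its output is a median point in the following sense.

\begin{defn}\label{def:median}
(Median point) A point $M$ is a \emph{median point} if, on each axis, at least $N/2$ workers have a coordinate no larger than that of $M$, and at least $N/2$ have a coordinate no smaller.
\end{defn}

\section{Worst-Case Performance of the Median Mechanism\label{sec:med}}

We now prove the theorem of~\cite{Jiao}. It is the case $M=\mathsf M_{\mathrm{MED}}(\mathbf L)$, $Z=\mathsf M_{\mathrm{OPT}}(\mathbf L)$ of the following statement.

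\begin{prop}\label{prop:main}
Let $\alpha\geq2$. For every median point $M$ and every point $Z$,
\[
\hat l_m(M)\leq2^{\frac{\alpha}{2}}N^{\frac{\alpha}{2}-1}\frac{r_{\max}}{r_{\min}}\,\hat l_m(Z).
\]
\end{prop}

\begin{IEEEproof}
Take $M$ as the origin, write $Z=(a,b)$, and let $Q(X)=\sum_i d_i^2(X)$. The mirror image of $M$ through $Z$ is $2Z$. At least $N/2$ workers have $ax_i\leq0$, and hence $(x_i-2a)^2\geq4a^2$. Likewise, at least $N/2$ have $(y_i-2b)^2\geq4b^2$. Thus,
\begin{equation}
Q(2Z)\geq2N\|Z\|^2.\label{eq:count}
\end{equation}
Expanding the squares gives the parallelogram law
\begin{equation}
d_i^2(0)+d_i^2(2Z)=2d_i^2(Z)+2\|Z\|^2.\label{eq:par}
\end{equation}
Summing~(\ref{eq:par}) over $i$ and subtracting~(\ref{eq:count}), we get $Q(0)\leq2Q(Z)$. Therefore,
\begin{align}
\sum_i d_i^{\alpha}(0)&\leq Q(0)^{\frac{\alpha}{2}}\leq\bigl(2Q(Z)\bigr)^{\frac{\alpha}{2}}\nonumber\\
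&\leq2^{\frac{\alpha}{2}}N^{\frac{\alpha}{2}-1}\sum_i d_i^{\alpha}(Z).\label{eq:power}
\end{align}
The first inequality is the sum of the bounds $d_i^{\alpha}(0)\leq d_i^2(0)Q(0)^{\alpha/2-1}$, and the last is the convexity of $t\mapsto t^{\alpha/2}$. Since $r_{\min}\leq r_i\leq r_{\max}$, the claim follows from~(\ref{eq:cost}).
\end{IEEEproof}

\section{Bounds Independent of the Number of Workers\label{sec:sharp}}

This section is not needed for Proposition~\ref{prop:main}. The factor $N^{\alpha/2-1}$ arose there because we summed over the workers before taking powers. Here we take powers first. We allow locations $L_i=(L_{i1},\ldots,L_{in})\in\mathbb R^n$, with the cost and Definition~\ref{def:median} unchanged.

\begin{prop}\label{prop:sharp}
Suppose that $n=2$ and $\alpha\geq2$, or that $n$ is arbitrary and $2\leq\alpha\leq4$. For every median point $M$ and every $Z\in\mathbb R^n$,
\[
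\hat l_m(M)\leq2^{\alpha-1}\frac{r_{\max}}{r_{\min}}\,\hat l_m(Z).
\]
\end{prop}

\begin{IEEEproof}
Let $M=0$, $Z=(z_1,\ldots,z_n)$, $p=\alpha/2$ and $B_i=d_i^2(Z)$. As before, it suffices to treat the unweighted sums, that is, to show
\begin{equation}
2^{1-\alpha}\sum_i d_i^{\alpha}(0)\leq\sum_i B_i^p.\label{eq:goal}
\end{equation}
Put $s_{ik}=1$ if $z_kL_{ik}>0$ and $s_{ik}=-1$ otherwise. By Definition~\ref{def:median}, $\sum_i s_{ik}\leq0$ for every $k$. Let $e_i=\sum_k s_{ik}z_k^2$. Keeping only the coordinates with $s_{ik}=-1$, we have, for $t\geq0$,
\begin{equation}
d_i^2(tZ)\geq t^2\sum_{k:\,s_{ik}=-1}z_k^2=\frac{t^2}{2}\bigl(\|Z\|^2-e_i\bigr).\label{eq:far}
\end{equation}
The case $t=2$ and~(\ref{eq:par}) give $d_i^2(0)\leq2(B_i+e_i)$. Hence $B_i+e_i\geq0$ and
\begin{equation}
2^{1-\alpha}d_i^{\alpha}(0)\leq2^{1-p}(B_i+e_i)^p.\label{eq:point}
\end{equation}
Define $\phi(e)=\operatorname{sgn}(e)|e|^p$. If $B\geq0$ and $B+e\geq0$, then
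\begin{equation}
2^{1-p}(B+e)^p\leq B^p+\phi(e).\label{eq:phi}
\end{equation}
This is convexity when $e\geq0$, and it follows from $(B-|e|)^p+|e|^p\leq B^p$ when $e<0$.

1) Case 1: $n=2$. Let $U=\phi(z_1^2+z_2^2)$ and $V=\phi(z_1^2-z_2^2)$, so that $U\geq|V|$. Since $\phi$ is odd, all four sign patterns satisfy
\[
\phi(e_i)=\frac{U+V}{2}\,s_{i1}+\frac{U-V}{2}\,s_{i2}.
\]
Both coefficients are nonnegative, so $\sum_i\phi(e_i)\leq0$. Summing~(\ref{eq:point}) and using~(\ref{eq:phi}) proves~(\ref{eq:goal}).

2) Case 2: $1\leq p\leq2$. The claim is trivial if $Z=0$. Otherwise, rescale all lengths, including $h$, so that $\|Z\|=1$. Then $|e_i|\leq1$, and~(\ref{eq:far}) with $t=1$ gives $e_i\geq1-2B_i$. Since $\sum_i e_i\leq0$, it is enough by~(\ref{eq:point}) to prove
\begin{equation}
2^{1-p}(B+e)^p\leq B^p+e\label{eq:linear}
\end{equation}
for $B\geq0$ and $\max\{-1,1-2B\}\leq e\leq1$.

On this interval, $B+e\geq0$, the left side is convex in $e$, and the right side is affine. We therefore need only check the endpoints. An endpoint $e=\pm1$ is covered by~(\ref{eq:phi}). The remaining one is $e=1-2B$ with $0<B<1$. With $v=1-B$, we have
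\begin{align*}
2^{1-p}(B+e)^p=2\left(\frac v2\right)^{p}&\leq(2-p)v+\frac{p-1}{2}v^2\\
&\leq(1-v)^p+2v-1=B^p+e.
\end{align*}
The first inequality is the weighted arithmetic--geometric mean inequality $u^p\leq(2-p)u+(p-1)u^2$ at $u=v/2$. The second is Taylor's theorem at $v=0$, because the second derivative of $(1-v)^p$ is $p(p-1)(1-v)^{p-2}\geq p-1$ on $[0,1)$. This proves~(\ref{eq:linear}), and hence~(\ref{eq:goal}).
\end{IEEEproof}

\section{Comparison and Discussions\label{sec:discussion}}

\subsection{What the proof removes}

Table~\ref{tab:compare} lists the ingredients of three proofs of~(\ref{eq:ratio}). Each also uses two power-sum inequalities as in~(\ref{eq:power}), applied either to all workers or to each matched pair.

\begin{table}[tbh]
\caption{Ingredients besides the two power-sum inequalities\label{tab:compare}}
\centering
\begin{tabular}{|p{0.23\columnwidth}|p{0.65\columnwidth}|}
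\hline
Original~\cite{Jiao} & The quoted theorem of~\cite{Feldman}; the minimizing properties of the centroid and of a weighted centroid; a chain of comparisons through both to the optimum.\\
\hline
Matching \cite{Chan,Hastings} & Doubling the workers if $N$ is odd; distributing ties so that each axis is exactly halved; balancing and matching opposite quadrants; two geometric estimates per pair.\\
\hline
Section~\ref{sec:med} & The count~(\ref{eq:count}) and the identity~(\ref{eq:par}).\\
\hline
\end{tabular}
\end{table}

A matching needs exact halves, and it needs the halves on the two axes to fit together. The count~(\ref{eq:count}) needs only \emph{at least} half of the workers on each axis separately. This is why parity and ties do not arise. For the same reason, the proof of Proposition~\ref{prop:main} holds in $\mathbb R^n$ for all $\alpha\geq2$, whereas opposite orthants need not be balanced when $n\geq3$.

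The matching argument does give the better planar constant directly, while we need Case~1 of Section~\ref{sec:sharp} to reach it. Our claim of greater simplicity concerns Proposition~\ref{prop:main}.

\subsection{Tightness}

Take equal rates and $h=0$. Place $k+1$ workers at the origin and $k$ workers at a point at distance one. The median is the origin, and its cost is $2^{\alpha}k/(2k+1)$ times that of the midpoint. This ratio tends to $2^{\alpha-1}$ as $k\to\infty$. Thus no smaller constant independent of $N$ can replace $2^{\alpha-1}$ in Proposition~\ref{prop:sharp}.

For $\alpha=2$ and equal rates, Proposition~\ref{prop:main} is exactly the inequality $Q(0)\leq2Q(Z)$, and the example shows that its factor $2$ is best possible. Every proof of the proposition must establish this inequality. Ours spends only~(\ref{eq:count}) and~(\ref{eq:par}) on it.

\section{Conclusion\label{sec:conclusion}}

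We have proved the worst-case bound of~\cite{Jiao} for the median mechanism, for all $\alpha\geq2$ and any number of workers, from one count, the parallelogram law and two power-sum inequalities. Applied to individual workers, the same reflection gives the factor $2^{\alpha-1}r_{\max}/r_{\min}$ in the plane for $\alpha\geq2$, and in every dimension for $2\leq\alpha\leq4$. We have not determined the best constant for $\alpha>4$ in three or more dimensions.

\end{document}
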